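# Dominated Actions in Stochastic $k$-Submodular Bandits: Necessary but Cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone $k$-submodular bandit, an action that leaves one of the $n$ elements blank is known in advance to be no better than its completions. We show that a learner who avoids such actions can barely beat random guessing. Within $e^{o(n)}$ rounds it cannot exceed the ratio $1/k+o(1)$, even with exact values and unlimited computation, whereas the offline ratio is $k/(2k-1)$. With polynomially many rounds its best ratio is $1/k+\Theta(1/\log n)$. If a fraction $\rho$ of the elements may stay blank, the best ratio tends to $(1-\rho/2)/(1+\ln(1/\rho))$ as $k$ grows. Although dominated exploration is unavoidable, it does not force $T^{2/3}$ regret. We give an efficient algorithm with $k/(2k-1)$-regret $\tilde O(nk\sqrt T)$. Under unit-variance noise this is optimal, up to logarithms, for every fixed $k$.

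## 1 INTRODUCTION

Suppose a platform repeatedly assigns one of $k$ types of content to each of $n$ users and sees only one noisy total. If the mean total is monotone and $k$-submodular, leaving a user blank never helps. Standard bandit rules therefore do not do it. This includes optimistic rules and Thompson sampling that maximize a monotone estimate, with ties resolved toward complete assignments. It also includes any rule that runs greedy to completion on such an estimate.

Nie, Aggarwal and Quinn (2024) gave the first full-bandit algorithms for this problem. Their algorithms deliberately play partial assignments and incur regret of order $T^{2/3}$. They regard such exploration as necessary, and they point out that both $\sqrt T$ regret and general lower bounds are open. Two questions arise. Must a learner play actions it knows to be inferior? If so, does that force the rate $T^{2/3}$? We show that the answers are yes and no.

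**Our Contributions:** Let
$$\alpha_k=\frac{k}{2k-1},\qquad \kappa(\rho)=\frac{1-\rho/2}{1+\ln(1/\rho)}.$$

- With complete assignments only, no learner with a subexponential horizon beats a uniformly random assignment, whose ratio is $1/k$, by a constant. For $k$ and $T$ polynomial in $n$, the optimal ratio is $1/k+\Theta(1/\log n)$ (Theorems 3.1 and 4.1).
- With at most $\rho n$ blanks per action, the optimal ratio lies between $\kappa(\rho)$ and $\kappa(\rho)+5/k$ as $n\to\infty$ (same theorems).
- With noisy rewards, beating $1/k$ by a constant takes $\Omega(n^2k)$ plays with $\Omega(n)$ blanks each, even when exponentially many complete plays are also allowed. This count is tight up to logarithms (Theorem 3.2).
- With unrestricted actions, $\alpha_k$-regret $\tilde O(nk\sqrt T)$ is attainable in polynomial time (Theorem 5.1).

The first result limits offline-to-online transformations such as that of Nie et al. (2023). If feasibility requires every element to receive a type, the offline ratio is still $\alpha_k$, but the bandit ratio is $1/k+o(1)$.

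| Actions played | Ratio $\alpha$ | Guarantee | Ref. |
|---|---|---|---|
| Any | $\alpha_k$ | regret $\tilde O(nk^{1/3}T^{2/3})$ | Nie et al. (2024) |
| Any | $\alpha_k$ | regret $O((n^2k)^{1/3}T^{2/3})$, also adversarial | Quinn and Aggarwal (2026) |
| Any | $\alpha_k$ | regret $\tilde O(nk\sqrt T)$ | Theorem 5.1 |
| At most $\rho n$ blanks | $\kappa(\rho)-o(1)$ | ratio optimal within $5/k$ | Theorems 3.1, 4.1 |
| Complete only | $1/k+\Theta(1/\log n)$ | ratio optimal | Theorems 3.1, 4.1 |

*Table 1: Monotone $k$-submodular rewards with full-bandit feedback.*

**Remark 1.1.** The regret lower bound accompanying Theorem 5.1 is $\Omega(\min\{T,n\sqrt{kT}\})$, so a factor $\sqrt k$ remains open. That bound uses Gaussian noise, and we do not claim it for rewards in $[0,1]$. All our other results apply to rewards in $[0,1]$.

**Related works:**

***$k$-submodular CMAB.*** The ratio $\alpha_k$ is due to Iwata, Tanigawa and Yoshida (2016), and Chen (2026) proved it optimal for value oracles. Soma (2019) and Aggarwal (2026) obtain $\sqrt T$ regret when actions other than the played one may be evaluated. Quinn and Aggarwal (2026) use only the played reward and obtain the best previous bound we know at $\alpha_k$. For rewards in $[0,1]$ they also obtain horizon-free bounds at smaller ratios. In the stochastic setting, Theorem 5.1 improves their bound at $\alpha_k$ once $T$ exceeds $n^2k^4$ by a polylogarithmic factor.

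***Submodular CMAB.*** Nikolaou and Terzi (2026) obtain $\sqrt T$ regret at $1-1/e$ under a cardinality constraint with exact values. The closest work to our lower bounds is Pedramfar and Aggarwal (2027). For monotone submodular functions on a matroid, they show that querying only bases lowers the optimal ratio from $1-1/e$ to $1/2$, the local-search ratio of Fisher, Nemhauser and Wolsey (1978). That guarantee of $1/2$ covers $k$-submodular functions that extend to monotone submodular functions of element–type pairs, such as $k$-topic influence. For general $k$-submodular functions we show that no guarantee independent of $n$ and $k$ survives.

## 2 BACKGROUND

### 2.1 $k$-Submodular Functions

Let $V=[n]$, with $n,k\ge2$. An *assignment* is a vector $z\in\{0,\dots,k\}^V$. Element $e$ is *blank* if $z_e=0$, and $z$ is *complete* if it has no blanks. We write $z\preceq z'$ if $z'$ extends $z$. The assignment $z_S$ is $z$ with everything outside $S$ made blank, and $z^{e\leftarrow i}$ is $z$ with $e$ given type $i$. For blank $e$, let $\Delta_{e,i}f(z)=f(z^{e\leftarrow i})-f(z)$.

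By the characterization of Ward and Živný (2016), $f$ is monotone and $k$-submodular exactly when every $\Delta_{e,i}f$ is nonnegative and nonincreasing along $\preceq$. Throughout, $f$ is such a function with values in $[0,1]$, and $\mathrm{OPT}=\max f$.

Let $x\in\mathbb R_+^{V\times[k]}$ have row sums at most one. We write $z\sim x$ if each $e$ independently receives type $i$ with probability $x_{e,i}$ and is otherwise blank. The multilinear extension (Huang, Wang and Zhou, 2021) is $F(x)=\mathbb E f(z)$. Each derivative $\partial_{e,i}F$ is an expected marginal gain, so it lies in $[0,1]$ and is nonincreasing in $x$. Hence, for $x\le y$,
$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle. \tag{1}$$
We identify assignments with $0/1$ matrices. The symbol $u$ denotes a row or matrix whose entries all equal $1/k$.

If $o$ is complete and a random set $I$ contains each element with probability at least $p$, then
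$$\mathbb E f(o_I)\ge p f(o). \tag{2}$$
Indeed, $f(o_I)\ge f(0)+\sum_{e\in I}\Delta_{e,o_e}f(o_{[e-1]})$, with equality when $I=V$. In particular, $F(u)\ge\mathrm{OPT}/k$.

### 2.2 Problem Statement

In round $t\le T$ the learner plays $z_t$. It observes a reward with conditional mean $f(z_t)$ and conditional variance at most one. The horizon is known, and the $\alpha$-regret is
$$\alpha T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T f(z_t).$$
We estimate means by median-of-means. For samples with second moment $O(1)$, this gives accuracy $\tau$ with failure probability $\delta$ from $O(\tau^{-2}\log(1/\delta))$ samples.

## 3 Lower Bounds for Actions with Few Blanks

**Theorem 3.1.** *Let the learner observe exact values.*

*(a) Suppose all plays are complete and $n>8\ln(2nT)$. Then on some instance the expected average reward is at most*
$$\left(\frac1k+\frac{3}{\ln\frac{n}{8\ln(2nT)}}+\frac1n\right)\mathrm{OPT}.$$

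*(b) Fix $k$ and $\rho\in(0,1)$, and let $T=e^{o(n)}$. Suppose every play has at most $\rho n$ blanks. Then on some instance the expected average reward is at most $(\kappa(\rho)+5/k+o(1))\mathrm{OPT}$.*

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there are $\rho,\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $k\ge2$ and $T\le e^{\gamma n}$. Suppose that on every instance a learner makes, in expectation, at most $\gamma n^2k$ plays with more than $\rho n$ blanks. Then on some instance with Bernoulli rewards and $\mathrm{OPT}\ge1/4$, its expected average reward is at most $(1/k+\varepsilon)\mathrm{OPT}$.*

Both proofs hide a random optimum, following Feige, Mirrokni and Vondrák (2011) and Iwata et al. (2016). The new ingredient is the objective. It is close to the modular function that counts correct types, yet it is exactly constant on typical complete assignments.

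### 3.1 Construction

Let $p=1/k$, $\rho\in[0,1)$ and $0<2w\le(1-p)(1-\rho)$. Define
$$a_0=(p(1-\rho)-w)_+,\qquad \bar y=1-a_0,\qquad R=\rho+2w,\qquad \delta=p\rho+2w,$$
$$K=1+\ln(\bar y/R),\qquad C=Ka_0+\bar y-R/2.$$
Then $\delta\le R\le\bar y$ and $\bar y\ge1/2$.

For $a,b\ge0$ with $a+b\le1$, put $v=a-a_0$, $y=\bar y-b$ and $r=1-a-b=y-v$. Let
$$\psi(v,y)=-\int_0^y\frac{t-v}{\max(t,R)}\,dt-\frac1R\int_0^v\min(t,\delta)\,dt,$$
$$\varphi(a,b)=C+K\min(v,0)+\psi(v_+,y_+).$$

Fix a hidden complete assignment $o$. For an assignment $z$, let $a$ be the fraction of elements with $z_e=o_e$, and let $b$ be the fraction with any other nonzero type. Thus $r$ is the fraction of blanks. Set $f_o(z)=\varphi(a,b)/K$. Call $(a,b)$, or $z$, *typical* if $|a-p(1-r)|\le w$.

**Lemma 3.3.** *The function $f_o$ is monotone and $k$-submodular with values in $[0,1]$, and $\varphi(1,0)\ge K-\delta/R$. At typical points $\varphi\le C$. At typical points with $r\le\rho$, we have $\varphi=C-r^2/(2R)$.*

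*Proof.* The function $\varphi$ is Lipschitz, with partial derivatives
$$\varphi_a=\begin{cases}K,&v<0,\\[2pt] \displaystyle\int_0^y\frac{dt}{\max(t,R)}-\frac{\min(v,\delta)}R,&v>0,\end{cases}\qquad \varphi_b=\frac{y_+-v_+}{\max(y,R)}.$$
For $v>0$ we have $v\le y\le\bar y$, so the integral lies between $\min(v,R)/R$ and $K$. Hence $0\le\varphi_a\le K$. Also $0\le\varphi_b\le1$.

Both derivatives are nonincreasing in $v$ and nondecreasing in $y$, so both are nonincreasing in $a$ and in $b$. Each marginal gain of $Kf_o$ is the integral of one of them over a segment of length $1/n$. This proves monotonicity and $k$-submodularity.

Since $\psi(0,\bar y)=-(\bar y-R/2)$, we have $\varphi(0,0)=0$, and so $0\le\varphi\le K$. Moreover,
$$\varphi(1,0)=C+\psi(\bar y,\bar y)\ge C-(\bar y-R/2)+K\bar y-\delta/R=K-\delta/R.$$

A typical point with $r\le\rho$ satisfies $0\le v\le p(\rho-r)+2w\le\delta$ and $y=r+v\le R$. There $\psi=-(y-v)^2/(2R)$, as claimed. Finally, any typical point lies below $(a+pr,\,b+(1-p)r)$, which is typical with no blanks and has value $C$. ∎

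Wrong types have marginal value at most $1$. Yet each halving of $y$ lets them remove a constant from the marginal value of a correct type, which starts near $K$. After logarithmically many halvings the two kinds of type look alike.

### 3.2 Proof of Theorem 3.1

Draw $o$ uniformly. By symmetry, $\mathrm{OPT}$ does not depend on $o$. Take $w=\sqrt{\ln(2nT)/(2n)}$. In (a) we use $\rho=0$, and the hypothesis gives $R=2w<1/2$. In (b) we have $w\to0$. So the construction applies in both cases.

Answer every play with $(C-r^2/(2R))/K$. The resulting plays are independent of $o$. By Hoeffding's inequality, all of them are typical except with probability $2Te^{-2w^2n}=1/n$. In that case they coincide, by Lemma 3.3 and induction, with the plays made against $f_o$. Every play therefore has expected value at most $(\beta+1/n)\mathrm{OPT}$, where
$$\beta=\frac{C}{K-\delta/R}.$$
Some fixed $o$ then satisfies the same bound for the average reward.

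For (a), we have $C\le Kp+1$, so
$$\beta\le p+\frac{1+p}{K-1}\le p+\frac{3}{2\ln(1/(4w))}.$$
This is the stated bound.

For (b), pass to the limit $w\to0$. Then $\delta/R=p$, $K\ge1$, and $1+\ln(1/\rho)\le K+2p$. Hence
$$\beta\le\frac{Kp}{K-p}+\kappa(\rho)\frac{K+2p}{K-p}\le2p+\kappa(\rho)(1+6p)\le\kappa(\rho)+5p,$$
because $\kappa(\rho)\le1/2$. ∎

Theorem 3.2 is proved in Appendix A.1.

**Remark 3.4.** Size and matroid constraints include the unconstrained problem as a special case. Part (a) therefore applies to learners in those settings that play only maximal feasible actions. For nonnegative non-monotone $k$-submodular functions with $k\ge3$, a random assignment still has ratio $1/k$ (Ward and Živný, 2016). So $1/k$ is the exact limiting threshold there too.

## 4 Algorithms for Actions with Few Blanks

For $0\le d\le n-1$, let
$$\rho_d=\frac{d+1}n,\qquad \Lambda=\sum_{i=d+1}^{n-1}\frac1i,\qquad M_d=\frac{1+\Lambda}{1-\rho_d/2}.$$
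Then $M_0=\Theta(\log n)$, and $1/M_{\lfloor\rho n\rfloor}\to\kappa(\rho)$ for fixed $\rho\in(0,1)$.

**Theorem 4.1.** *With $\mathrm{poly}(n,k,1/\varepsilon)$ time and plays, one can find a complete assignment whose expected value is at least*

*(a) $\mathrm{OPT}/M_d-\varepsilon$, using plays with at most $d$ blanks;*

*(b) $\big(\frac1k+\frac1{16M_0}\big)\mathrm{OPT}-\varepsilon$, using complete plays only.*

Committing to the output gives sublinear regret at these ratios, with polynomial dependence on $n$ and $k$.

### 4.1 Algorithm

We run local search on an auxiliary potential, in the manner of Filmus and Ward (2014). Write $M=M_d$ and $\omega=1-M\rho_d/2$. We have $\omega\ge0$ because $\Lambda\le(1-\rho_d)/\rho_d$. The weights $\pi_j=M/(2n)+\omega\mathbf 1[j=d]$, for $0\le j\le d$, sum to one.

Let $S_j$ be a uniformly random set of $n-j$ elements. For complete $z$, define
$$P(z)=\sum_{j=0}^d\pi_j\frac{n}{n-j}\,\mathbb Ef(z_{S_j}).$$
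For $d=0$ this is just $f(z)$.

### 4.2 Approximation Guarantee

**Lemma 4.2.** *For complete $z$ and $o$,*
$$f(o)-f(0)\le M\big(f(z)-f(0)\big)+\sum_e\big[P(z^{e\leftarrow o_e})-P(z)\big].$$

*Proof.* Give the types of $o$ to $a$ random elements, and the types of $z$ to $b$ other random elements. Let $g(a,b)$ be the expected value of the result. By exchangeability and diminishing returns, $g$ is nondecreasing and concave in each variable.

For $0\le i\le n-1$ and $b=n-1-i$, put
$$A_i=g(1,b)-g(0,b),\quad B_i=g(0,b+1)-g(0,b),\quad D_i=\frac{g(i+1,b)-g(0,b)}{i+1}.$$
Then $D_i\le A_i$ and $nD_{n-1}=f(o)-f(0)$. The $B_i$ are nonnegative and nondecreasing in $i$, and they sum to $f(z)-f(0)$. For $i\ge1$,
$$iD_{i-1}=g(i,b+1)-g(0,b+1)\ge g(i,b)-g(0,b)-B_i\ge iD_i-B_i.$$
Dividing by $i$ and summing gives, for every $j$,
$$\frac{f(o)-f(0)}n\le(A_j-B_j)+B_j+\sum_{i>j}\frac{B_i}i .$$

Average these inequalities with the weights $\pi_j$. Conditioning on $e\in S_j$ shows that
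$$n\sum_j\pi_j(A_j-B_j)=\sum_e[P(z^{e\leftarrow o_e})-P(z)].$$
Among the other terms, each $B_i$ with $i\le d$ has coefficient at most $M/n$, apart from an extra term $\omega B_d$. Each $B_i$ with $i>d$ has coefficient $1/i$.

If $d=n-1$, then $\omega=0$ and we are done. Otherwise let $\bar B$ be the mean of $B_{d+1},\dots,B_{n-1}$. Chebyshev's sum inequality gives
$$\omega B_d+\sum_{i>d}\frac{B_i}i\le(\omega+\Lambda)\bar B=M(1-\rho_d)\bar B=\frac Mn\sum_{i>d}B_i .$$
Multiplying by $n$ proves the lemma. ∎

Theorem 4.1 is deduced from this lemma in Appendix A.2.

## 5 Square-Root Regret with Unrestricted Actions

Let $L=1+\ln(nkT)$, $c=1-1/k$ and $\alpha=\alpha_k=1/(1+c)$.

**Theorem 5.1.** *Algorithm 2 runs in polynomial time and has $\alpha_k$-regret $O(nk\sqrt T\,L^4)$.*

**Proposition 5.2.** *With standard Gaussian noise, every learner has $\alpha_k$-regret $\Omega(\min\{T,n\sqrt{kT}\})$ on some instance.*

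Proposition 5.2 is the usual linear-bandit bound (see Audibert, Bubeck and Lugosi, 2014). Appendix A.4 gives the proof.

The rate $T^{2/3}$ comes from balancing $N$ exploratory rounds against an error of order $N^{-1/2}$. We show that elements of substantial value can be assigned with error of order $1/N$. Once they are fixed, little value remains at stake, so further exploration is cheap.

### 5.1 Algorithm

The learner maintains a committed partial assignment $s$. Define
$$W(s)=\max_{z\succeq s}f(z)-f(s),\qquad \Phi(s)=f(s)+\alpha W(s).$$
Then $\Phi\in[0,1]$ and $\Phi(0)\ge\alpha\,\mathrm{OPT}$. For complete $s$ we have $\Phi(s)=f(s)$.

Let $H$ be a set of blanks of $s$. For matrices $x$ with rows indexed by $H$, put
$$G(x)=F(s+x)-f(s),\qquad Y(x)=\int_0^1\nabla G(tx)\,dt,$$
$$\ell_{e,i}(x)=(1-x_{e,i})Y_{e,i}(x)-c\langle x_e,Y_e(x)\rangle. \tag{3}$$
The entries of $Y$ lie in $[0,1]$ and are nonincreasing in $x$. Also $\langle Y(x),x\rangle=G(x)$.

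When $H$ consists of all blanks of $s$, write $y_e=\langle u,Y_e(u)\rangle$ and $U=\sum_ey_e=G(u)$.

Choosing types by approachability goes back to Soma (2019), and related linearizations appear in Aggarwal (2026) and Quinn and Aggarwal (2026). Averaged gradients are from Zhang et al. (2022), and the optimistic bonus below follows Auer et al. (2002). Our addition is a temperature that *decreases* linearly, paid for by a quadratic surplus in the approximation inequality.

> **Algorithm 1: $\mathrm{Assign}(s,H,N,\theta,\mu)$**
>
> Start with $D=0\in\mathbb R^{H\times[k]}$. For $j=1,\dots,N$:
>
> 1. Set $\theta_j=\theta+\mu(N-j)$. For each $e$, let $q_e$ be the distribution with $q_{e,i}\propto\exp(D_{e,i}/\theta_j)$. With $h=q-u$, define $x=x^j$ by
> $$x_{e,i}=\frac1k+ch_{e,i}-\frac16\Big(h_{e,i}^2-\frac{\|h_e\|^2}k\Big).$$
> 2. Draw $t\in(0,1)$ with density $1/m(t)$, where $m(t)=\pi\sqrt{t(1-t)}$. Draw $z\sim tx$, play $s+z$, and observe the reward $X$. Set
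> $$\hat Y_{e,i}=X\,m(t)\Big(\frac{\mathbf 1[z_e=i]}{tx_{e,i}}-\frac{\mathbf 1[z_e=0]}{1-t}\Big).$$
> 3. Compute $\hat\ell$ from $\hat Y$ by (3). Add $\min(\hat\ell_{e,i},\theta_j)+80/(\theta_jx_{e,i})$ to $D_{e,i}$.
>
> Return a fresh sample $z\sim x^J$, with $J$ uniform in $[N]$.

We use two settings of this routine.

- $\mathrm{Flat}(s,N)$ takes $H$ to be all blanks, $\theta=26\sqrt{Nk}$ and $\mu=0$.
- $\mathrm{Cool}(s,H,\tau,N)$ takes $\theta=26k$ and $\mu=\tau\big/\big(8k(12+\ln\frac2\tau)(1+\ln k)\big)$.

The *gain* of a call is $f(s+z)-f(s)$. Its *loss* is $(\Phi(s)-\mathbb E\Phi(s+z))/\alpha$.

> **Algorithm 2**
>
> Let $\varepsilon=C_0nkL^2/\sqrt T$, for a large absolute constant $C_0$. Start with $s=0$ and $w=1$. Repeat until the horizon ends:
>
> 1. If $w\le\varepsilon$, play $s$ in all remaining rounds. Otherwise set $N=\lceil\varepsilon T/w\rceil$ and $\tau=w/(1000n)$.
> 2. Run $\mathrm{Flat}(s,N)$ a total of $\Theta(L)$ times, and estimate each gain to within $w/32$. If all estimates are below $3w/32$, halve $w$ and return to Step 1.
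> 3. Estimate all $y_e$ to within $\tau$, using the estimator $\langle u,\hat Y_e\rangle$ at $x=u$. Call the estimates $\hat y_e$.
> 4. If $\sum_e\hat y_e\le4n\tau$, set $s\leftarrow s+\mathrm{Flat}(s,N)$ and play $s$ in all remaining rounds.
> 5. Otherwise let $H=\{e:\hat y_e\ge2\tau\}$ and set $s\leftarrow s+\mathrm{Cool}(s,H,\tau,N)$.

### 5.2 Loss of One Call

Consider one round of Algorithm 1. Define
$$\sigma_{e,i}=cx_{e,i}-q_{e,i}(1-x_{e,i}),\qquad \xi=(x-3u)_+,\qquad \chi_e=k\|h_e\|^2.$$
The *surplus* of the round is
$$S=\langle\sigma,Y(x)\rangle=-\sum_{e,i}q_{e,i}\ell_{e,i}(x).$$

**Lemma 5.3.** *The rows of $x$ sum to one, and $x_{e,i}\ge\max\{q_{e,i}/2,\ 1/(8k^2)\}$. Moreover,*
$$kS\ge\langle Y(x),\xi\rangle+\frac1{12}\sum_e\chi_e\langle u,Y_e(x)\rangle. \tag{4}$$

*Proof.* The row sums are immediate. Drop the index $e$. Since $c+q_i=1+h_i\in[c,1+c]$ and $c\ge1/2$,
$$\sigma_i=(1+h_i)x_i-q_i=ch_i^2-\frac{1+h_i}6\Big(h_i^2-\frac{\|h\|^2}k\Big)\ge\frac{h_i^2}4+\frac{\|h\|^2}{12k}.$$
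Thus $x_i=(q_i+\sigma_i)/(1+h_i)\ge(q_i+h_i^2/4)/2$. The last expression is increasing in $q_i\ge0$, which gives both lower bounds.

Also $x_i\le2/k+(h_i)_+$, so $\xi_i\le(h_i-1/k)_+\le kh_i^2/4$. Therefore $k\sigma_i\ge\xi_i+\chi/(12k)$, and (4) follows. ∎

**Lemma 5.4.** *If $\theta\ge26k$, the loss of Algorithm 1 satisfies*
$$N\cdot\mathrm{loss}\le n\theta\ln k+1120nk\sum_{j=1}^N\frac1{\theta_j}+\mathbb E\sum_{j=1}^N\Big(\mu\sum_e\mathrm{KL}(q_e^j\|u)-S_j\Big).$$

The proof is in Appendix A.3.

The next lemma shows that the surplus pays for the cooling. The difficulty is that an element can be valuable under uniform types and worthless under the current $x$. The types responsible for such a drop must be overrepresented in $x$, and by (4) they generate surplus themselves.

**Lemma 5.5.** *Let $0<\tau\le1$, and suppose $y_e\ge\tau$ for all $e\in H$. Then in every round*
$$\tau\sum_e\mathrm{KL}(q_e\|u)\le8k\Big(12+\ln\frac2\tau\Big)(1+\ln k)\,S.$$

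*Proof.* Let $\lambda_e=\min(1,\chi_e)$. Then $\mathrm{KL}(q_e\|u)\le\min(\chi_e,\ln k)\le(1+\ln k)\lambda_e$. Let $\nu$ be the matrix with rows $\lambda_eu$, and let $x^\circ=x-\xi\le3u$.

For $t\le1/4$ we have $tx^\circ+t\nu\le4tu$, and all points used below have row sums at most one. By (1) and monotonicity,
$$\begin{aligned}
t\langle\nabla G(4tu),\nu\rangle&\le G(tx^\circ+t\nu)-G(tx^\circ)\\
&\le\big[G(tx+t\nu)-G(tx)\big]+\big[G(tx)-G(tx^\circ)\big]\\
&\le t\langle\nabla G(tx),\nu\rangle+\langle Y(x),\xi\rangle .
\end{aligned}$$
For the last term, the second bracket equals $\int_0^t\langle\nabla G(tx^\circ+t'\xi),\xi\rangle\,dt'$, and $tx^\circ+t'\xi\ge t'x$.

Divide by $t$ and integrate over $[\tau/8,1/4]$. Restricting from all blanks to $H$ only increases derivatives, so $\langle u,Y_e(u)\rangle\ge y_e\ge\tau$. Derivatives are at most one, so the left side is at least $\frac14(\tau-\frac\tau2)\sum_e\lambda_e$. Using (4),
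$$\frac\tau8\sum_e\lambda_e\le\langle Y(x),\nu\rangle+\ln\frac2\tau\,\langle Y(x),\xi\rangle\le\Big(12+\ln\frac2\tau\Big)kS .$$
This proves the lemma. ∎

**Proposition 5.6.** *Let $k\le N\le T$.*

*(a) The loss of $\mathrm{Flat}$ is at most $\eta=70n(1+\ln k)\sqrt{k/N}$, and its expected gain is at least $\alpha(W(s)-\eta)$. If $U\le W(s)/12$, its loss is at most $2\big(\eta-\frac{W(s)}{4k}\big)_+$.*

*(b) Let $1/(1000nT)\le\tau\le1$, and suppose $y_e\ge\tau$ on $H$. The loss of $\mathrm{Cool}$ is at most $\eta'=C_1nk^2L^3/(\tau N)$, for an absolute constant $C_1$. Its expected gain is at least $\alpha\big(\sum_{e\in H}y_e-\eta'\big)$.*

*Proof.* (a) The output completes $s$, so $\mathbb E[\mathrm{gain}]=\alpha(W(s)-\mathrm{loss})$. Lemma 5.4 gives $\mathrm{loss}\le\eta-\mathbb ES_J\le\eta$.

For the refinement, keep the notation $x^\circ=x-\xi$. Monotonicity of $Y$ and concavity of $G$ along rays give
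$$\langle Y(x),x^\circ\rangle\le G(x^\circ)\le3G(x^\circ/3)\le3U.$$
By (4), $kS\ge G(x)-3U$. Hence
$$\Big(1-\frac\alpha k\Big)\mathrm{loss}\le\eta-\frac{\alpha W(s)-3U}k\le\eta-\frac{W(s)}{4k},$$
and $1-\alpha/k\ge1/2$.

(b) By Lemma 5.5, the last sum in Lemma 5.4 is nonpositive. Also $\sum_j1/\theta_j\le1/\theta+(1+\ln N)/\mu$. This gives the loss bound.

Now apply the same bound to $f$ restricted to the elements of $H$ and those assigned in $s$. The run is unchanged, and its output is complete for this restriction. The optimal gain of the restriction is at least $G(u)\ge\sum_{e\in H}y_e$, which gives the gain bound. ∎

Part (a) with $s=0$ shows that $\tilde O(n^2k)$ plays suffice to come within any fixed additive error of $\alpha_k\mathrm{OPT}$, as is also implied by Quinn and Aggarwal (2026). This matches Theorem 3.2.

### 5.3 Regret Bound

*Proof of Theorem 5.1.* We may assume $\varepsilon<1$. For the analysis, let the loop continue past the horizon.

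Say that an iteration *fails* if an estimate misses its stated accuracy, or if $w$ is halved while $W(s)>w/2$. We stop the analysis at the first failure and keep $s$ fixed from then on. Until that point, $W(s)\le w$.

**Failures are rare.** For $w>\varepsilon$ and large $C_0$, the quantities in Proposition 5.6 satisfy
$$\eta\le\tfrac1{10}\sqrt{w\varepsilon/k}\le w/10,\qquad \eta'\le\varepsilon/2000.$$
If $W(s)>w/2$, a call to Flat has expected gain at least $w/5$, and its gain is at most $w$. So the gain is at least $w/8$ with probability at least $3/40$, and an accurate estimate of such a gain is at least $3w/32$.

With suitable constants in Steps 2 and 3, each iteration therefore fails with probability at most $T^{-2}$. The probability of a failure in an iteration begun by round $T$ is at most $1/T$.

**Each commitment has loss at most $\varepsilon$.** On reaching Step 3 we know that $W(s)\ge w/16$. In Step 4 we have $U\le5n\tau=w/200\le W(s)/12$. So the loss is at most
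$$2\Big(\tfrac1{10}\sqrt{w\varepsilon/k}-\frac{w}{64k}\Big)_+\le\varepsilon.$$
In Step 5 we have $y_e\ge\tau$ on $H$, so the loss is at most $\eta'\le\varepsilon$.

**There are few iterations.** In Step 5,
$$\sum_{e\in H}y_e\ge4n\tau-2n\tau-n\tau=w/1000.$$
The conditional expected gain is thus at least $w/4000$. The gains committed at one value of $w$ total at most $w$. So Step 5 is executed at most $4000$ times in expectation for each value. There are $O(L)$ values of $w$, and hence $O(L)$ iterations in expectation.

**Summing the regret.** Let $s_t$ be the committed assignment in round $t$. Every play extends it. So, without a failure,
$$\alpha\,\mathrm{OPT}-f(z_t)\le[\Phi(0)-\Phi(s_t)]+W(s_t).$$
With a failure, the same bound holds with $2$ in place of $W(s_t)$. This adds at most $2$ to the regret.

When a committing call starts, it is already determined whether a failure has occurred and whether the call will finish before round $t$. We may therefore sum the conditional losses, which gives $\mathbb E[\Phi(0)-\Phi(s_t)]=O(L\varepsilon)$ for every $t$.

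An iteration uses $O(LN+L^2/w^2+L/\tau^2)=O(L\varepsilon T/w)$ plays, since $\varepsilon Tw\ge\varepsilon^2T\ge n^2L$. Each of these plays has $W(s_t)\le w$. The final rounds of Steps 1 and 4 have $W(s_t)\le\varepsilon$. The total regret is therefore
$$O(L^2\varepsilon T)=O(nk\sqrt T\,L^4).\qquad∎$$

## 6 Conclusion

For monotone $k$-submodular rewards, complete assignments alone improve on random guessing by only $\Theta(1/\log n)$. A constant improvement requires $\tilde\Theta(n^2k)$ noisy plays that leave a constant fraction of the elements blank. Such plays can still be scheduled so that the regret at the optimal ratio grows as $\sqrt T$. It remains open to close the $\sqrt k$ gap in the regret and to find the exact ratio for each fixed $k$ and $0<\rho<1$.

## References

- V. Aggarwal (2026). Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049.
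- J.-Y. Audibert, S. Bubeck, G. Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- S. Chen (2026). A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677.
- U. Feige, V. Mirrokni, J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.*
- Y. Filmus, J. Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- M. Fisher, G. Nemhauser, L. Wolsey (1978). An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study.*
- L. Huang, B. Wang, H. Zhou (2021). On optimal approximations for $k$-submodular maximization via multilinear extension. arXiv:2107.07103.
- S. Iwata, S. Tanigawa, Y. Yoshida (2016). Improved approximation algorithms for $k$-submodular function maximization. *SODA.*
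- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory.*
- G. Nie, V. Aggarwal, C. J. Quinn (2024). Stochastic $k$-submodular bandits with full bandit feedback. arXiv:2412.10682.
- G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, C. J. Quinn (2023). A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML.*
- I. Nikolaou, E. Terzi (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
- M. Pedramfar, V. Aggarwal (2027). The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
- C. J. Quinn, V. Aggarwal (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- T. Soma (2019). No-regret algorithms for online $k$-submodular maximization. *AISTATS.*
- J. Ward, S. Živný (2016). Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms.*
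- Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML.*

## A Missing Proofs

### A.1 Proof of Theorem 3.2

Use the construction of Section 3.1 with $\rho=w=e^{-4/\varepsilon}/6$. Then $4/\varepsilon\le K\le1+\ln(1/R)$. Draw $o$ uniformly, and use the mean reward
$$f_o(z)=\frac{\varphi(a,b)+\mathbf 1[z\ne0]}{4K}.$$
This function is monotone and $k$-submodular. It lies in $[1/(4K),1/2]$ for $z\neq0$, and $\mathrm{OPT}\ge1/4$. A typical play has value at most $(Kp+2)/(4K)\le(p+\varepsilon/2)\mathrm{OPT}$. It suffices to show that an atypical play occurs with probability at most $\varepsilon/2$.

**A modified experiment.** Call a play *sparse* if $r>\rho$, and let $N=\lfloor\sqrt\gamma\,n^2k\rfloor$. Change the feedback as follows.

- A play that is not sparse has mean $(C-r^2/(2R)+1)/(4K)$, regardless of $o$.
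- The first $N$ sparse plays have mean $f_o$.
- Later sparse plays return zero.

The two experiments can be coupled to agree unless the modified one has an atypical play or the original one has more than $N$ sparse plays. The latter event has probability at most $\sqrt\gamma$ by Markov's inequality. Let $\mathbb P$ be the joint law of $o$ and the transcript $Z$ in the modified experiment.

**One coordinate.** Let $\mathbb Q_e$ be the corresponding law when element $e$ is counted as wrong whatever type it receives. Under $\mathbb Q_e$, the type $o_e$ is uniform and independent of $(o_{-e},Z)$.

The means under the two laws differ only in those of the first $N$ sparse plays that have $z_e=o_e$. Under $\mathbb Q_e$ there are at most $N/k$ such plays in expectation. In each of them the means differ by at most $1/(4n)$.

The divergence between Bernoulli means $m$ and $m'$ is at most $(m-m')^2/(m'(1-m'))$. Hence $\mathrm{KL}(\mathbb Q_e\|\mathbb P)\le NK/(2n^2k)$. The triangle inequality and Pinsker's inequality give
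$$\mathbb E\big\|\mathbb P(o_e\in\cdot\mid Z,o_{<e})-u\big\|_{\rm TV}\le2\|\mathbb P-\mathbb Q_e\|_{\rm TV}\le\gamma^{1/4}\sqrt K .$$

**All coordinates.** We use the sequential coupling of Marton (1986). Given $Z$, generate $o_1,\dots,o_n$ in order, and couple each $o_e$ optimally with a conditionally uniform $o'_e$. Then $o'$ is uniform and independent of $Z$. It differs from $o$ in at most $\gamma^{1/4}\sqrt K\,n$ coordinates in expectation.

An atypical play requires one of two events. Either $o$ and $o'$ differ in more than $wn/2$ coordinates, or the agreement of some play with $o'$ deviates from $p(1-r)$ by more than $w/2$. By Markov's and Hoeffding's inequalities, the probability of an atypical play in the original experiment is at most
$$\sqrt\gamma+\frac{2\gamma^{1/4}\sqrt K}w+2e^{\gamma n-w^2n/2}.$$
This is at most $\varepsilon/2$ for $\gamma$ small and $n$ large, both depending only on $\varepsilon$. ∎

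### A.2 Proof of Theorem 4.1

It suffices to obtain error $O(\varepsilon)$. Let $o$ be a complete optimum.

(a) The potential $P$ lies in $[0,n]$. One play with at most $d$ blanks gives an unbiased estimate of $P(z)$ with second moment at most $2n^2$.

Estimate $P$ to within $\varepsilon/n$ at the current assignment and at all its single-element changes. Move whenever the estimated improvement is at least $3\varepsilon/n$. If all estimates are accurate, the search stops within $n^2/\varepsilon$ moves, at a point where no change improves $P$ by more than $5\varepsilon/n$. Lemma 4.2 then gives $f(z)\ge\mathrm{OPT}/M_d-5\varepsilon$. With the number of moves capped, polynomially many plays make all estimates accurate with probability $1-\varepsilon$.

(b) Let $M=M_0$ and $p=1/k$. For complete $z$, let $I=\{e:z_e=o_e\}$. Apply Lemma 4.2 with $d=0$ to the function obtained from $f$ by overwriting the coordinates in $I$ with those of $o$. This gives
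$$\mathrm{OPT}+(M-1)f(o_I)\le Mf(z)+\sum_e\big[f(z^{e\leftarrow o_e})-f(z)\big].$$
Let $x\ge(1-\frac1{4M})u$ have unit row sums. Average over $z\sim x$ and use (2):
$$\langle\nabla F(x),o-x\rangle\ge\Big(1+Mp-\frac{5p}4\Big)\mathrm{OPT}-MF(x).$$
If $F(x)\le(p+\frac1{16M})\mathrm{OPT}$, the right side is at least $\mathrm{OPT}/4$, because $p\le1/2$.

Start from $x=u$ and take $J=\lceil n^2/\varepsilon\rceil$ steps $x\leftarrow x+h(v-x)$, with $h=1/(4MJ)$. Here $v$ is a complete assignment that maximizes, to within $\varepsilon$,
$$\langle\nabla F(x),v-x\rangle=\sum_e\mathbb E_{z\sim x}\big[f(z^{e\leftarrow v_e})-f(z)\big].$$
It can be found with high probability from polynomially many complete plays.

Every iterate satisfies $x\ge(1-\frac1{4M})u$. The second derivative of $F$ along a step is at least $-2n^2$. So either some iterate has value above $(p+\frac1{16M})\mathrm{OPT}$, or the last one has value at least
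$$F(u)+\frac{\mathrm{OPT}/4-\varepsilon-n^2h}{4M}\ge\Big(p+\frac1{16M}\Big)\mathrm{OPT}-\varepsilon .$$
Estimate the value of every iterate, and return a sample from the best. ∎

### A.3 Proof of Lemma 5.4

**From loss to $\ell$.** Let $o$ be an optimal complete extension of $s$, and let $x$ have unit row sums. Let $x(t)$ equal $tx+(1-t)o$ on $H$, and $o$ elsewhere. Then $x(t)\ge s+tx$, and all derivatives are nonnegative. Hence
$$-\frac d{dt}F(x(t))\le\sum_{e\in H}(1-x_{e,o_e})\,\partial_{e,o_e}G(tx).$$
We have $F(x(0))=f(o)$ and $F(x(1))\le\mathbb E_{z\sim x}\max_{z'\succeq s+z}f(z')$. Also $\Phi(s)/\alpha=\max_{z'\succeq s}f(z')+cf(s)$. Integrating and subtracting $cG(x)=c\langle Y(x),x\rangle$ gives
$$\frac{\Phi(s)-\mathbb E_{z\sim x}\Phi(s+z)}\alpha\le\sum_{e\in H}\ell_{e,o_e}(x). \tag{5}$$

**The estimator.** Given $t$, the mean of $\hat Y_{e,i}$ is $m(t)\,\partial_{e,i}G(tx)$. So $\hat Y$ and $\hat\ell$ are unbiased. The reward has conditional second moment at most $2$, so
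$$\mathbb E\hat Y_{e,i}^2\le2\int_0^1m(t)\Big(\frac1{tx_{e,i}}+\frac1{1-t}\Big)dt\le\frac{2\pi^2}{x_{e,i}}.$$
The same computation gives $\mathbb E\langle x_e,\hat Y_e\rangle^2\le2\pi^2$. Hence $\mathbb E\hat\ell_{e,i}^2\le80/x_{e,i}$.

**One update.** Fix $e$ and round $j$, condition on the past, and drop the index $e$. Let $v_i=\hat\ell_i/\theta_j$ and $b_i=80/(\theta_j^2x_i)$. Lemma 5.3 and $\theta\ge26k$ give
$$\mathbb Ev_i^2\le b_i\le1,\qquad \sum_iq_ib_i\le160k/\theta_j^2.$$
Since $(v-1)_+\le v^2$, the expected increment of $D_i$ is at least $\ell_i$. Since $\exp(\min(v,1))\le1+v+v^2$ and $|\ell_i|\le1$,
$$\mathbb E\exp\big(\min(v_i,1)+b_i\big)\le\Big(1+\frac{\ell_i}{\theta_j}+b_i\Big)(1+2b_i)\le1+\frac{\ell_i}{\theta_j}+7b_i .$$

Let $D^j$ be the vector before round $j$, and let $\Psi(D,\theta)=\theta\ln\big(\frac1k\sum_i\exp(D_i/\theta)\big)$. Using $\ln y\le y-1$,
$$\mathbb E\,\Psi(D^{j+1},\theta_j)-\Psi(D^j,\theta_j)\le\sum_iq_i\ell_i+\frac{1120k}{\theta_j}.$$

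**Cooling.** The function $\Psi$ is convex in $\theta$. Its derivative is $-\mathrm{KL}(q\|u)$, where $q\propto\exp(D/\theta)$. So for $j\ge2$,
$$\Psi(D^j,\theta_j)-\Psi(D^j,\theta_{j-1})\le\mu\,\mathrm{KL}(q^j\|u).$$
Finally, $\Psi(0,\theta_1)=0$ and $\Psi(D^{N+1},\theta)\ge D_{o_e}^{N+1}-\theta\ln k$. Telescoping and summing over $e\in H$ gives
$$\mathbb E\sum_{j,e}\ell_{e,o_e}(x^j)\le n\theta\ln k+1120nk\sum_j\frac1{\theta_j}+\mathbb E\sum_j\Big(\mu\sum_e\mathrm{KL}(q_e^j\|u)-S_j\Big).$$
By (5), the left side is at least $N\cdot\mathrm{loss}$. ∎

### A.4 Proof of Proposition 5.2

Draw $o$ uniformly, and let
$$f_o(z)=\frac\Delta n\,|\{e:z_e=o_e\}|,\qquad \Delta=\min\Big\{1,\frac n6\sqrt{k/T}\Big\}.$$
Let $\mathbb P$ be the joint law of $o$ and the transcript. Let $\mathbb Q_e$ be that law when the term of element $e$ is deleted from $f_o$.

Under $\mathbb Q_e$, the type $o_e$ is independent of the transcript, so $\mathrm{KL}(\mathbb Q_e\|\mathbb P)\le T\Delta^2/(2n^2k)$. Pinsker's inequality then shows that each play gives $e$ the type $o_e$ with probability at most $1/k+1/12$ under $\mathbb P$. Since $\alpha_k-1/k\ge1/6$, the regret averaged over $o$ is at least $T\Delta/12$. ∎
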